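# Scalarization of ε-Strong Efficiency without Convexity for Ordering Cones with a Base

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a real linear space ordered by a convex cone $C$ with a base, and let $Y^{bd}$ be its space of order-bounded linear functionals. Zhou, Yang and Chen characterized the ε-strongly efficient elements of a set-valued problem by linear scalarization, assuming generalized convexity and an order-bounded base, and asked for nonlinear scalarization theorems. We first give a characterization by a family of sublinear scalar problems that needs neither assumption. We then show that one convex scalar problem can certify ε-strong efficiency if and only if $Y^{bd}$ has an order unit. When $Y^{bd}$ is the dual of $Y$ for some seminorm, as it is for solid cones, we determine the worst-case number of convex scalar problems required. It is the least cardinality of a bounded set of functionals that norms $C$, and every infinite cardinal occurs. Finally, ε-strong efficiency is equivalent to ε-optimality for some member of a fixed sequence of monotone functions exactly when $Y^{bd}$ is such a dual and is spanned by the positive functionals.

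**Key words:** *ε-strong efficiency, set-valued maps, nonlinear scalarization, order unit, norming set*

**Mathematics Subject Classification:** *90C26, 90C29, 90C48, 46A40*

## 1 Introduction

A scalarization theorem reduces a notion of efficiency to optimality in scalar problems. Borwein and Zhuang [2] introduced super efficiency in normed spaces, with a linear scalarization theory for convex sets and a Chebyshev characterization for nonconvex sets. Cheng and Fu [3] generalized it to strong efficiency in locally convex spaces. Zhou, Yang and Chen [16] defined ε-strong efficiency in ordered linear spaces without a topology. Their main result [16, Theorems 4.5 and 4.7] identifies it with ε-optimality for one uniformly positive linear functional, provided that the problem is generalized cone subconvexlike and the base of the cone is order-bounded. They ask whether nonlinear scalarization theorems can be obtained along the lines of [9].

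Several nonlinear results are known for related notions. In normed spaces, Zaffaroni [15] described super efficiency by linear growth of the oriented distance. Ha [10] expressed it as minimality for one dilated convex cone when the base is bounded. García-Castaño, Melguizo-Padial and Parzanese [5] obtained sublinear scalarizations under a strict separation property, again using a bounded base for super efficiency. Günther et al. [7, 8] developed Bishop–Phelps type separation and scalarization beyond normed spaces, under separation conditions on the cones. Finite families of separating cones are constructed in [4] under compactness of a set of directions. To our knowledge, these works do not determine which kinds of scalarization of strong efficiency are possible in a given ordered space, or how many scalar problems are needed.

We answer the question of [16] for every ordering cone with a base and every set-valued map (Theorem 4.3). For a solid cone, the answer is an explicit function with one real parameter (Corollary 4.13). We also prove three sharp results.

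* One convex scalar problem can certify ε-strong efficiency exactly when $Y^{bd}$ has an order unit. The linear theorem of [16] holds exactly when all its multipliers are order units (Theorem 4.5).
* If $Y^{bd}$ is the dual of $Y$ for a seminorm, the worst-case number of convex scalar problems needed is a cardinal $\nu(C)$ defined by norming sets. The lower bound holds even for a convex problem and arbitrary quasiconvex scalarizing functions (Theorem 4.8).
* A fixed sequence of monotone, possibly nonconvex, scalarizing functions suffices exactly when $Y^{bd}$ is such a dual and equals $C^+-C^+$ (Theorem 4.11).

In normed spaces, the sufficiency parts of the first and third results are close to [2, 10, 15]. The main contributions are the converses, the exact count, and the absence of a given topology.

Section 2 contains definitions and three lemmas. Section 3 describes ε-strongly efficient points by monotone sublinear functionals. The scalarization theorems are proved in Section 4.

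## 2 Preliminaries

Throughout, $X$ and $Y$ are real linear spaces, $C\subseteq Y$ is a nontrivial pointed convex cone, and $\epsilon\in C$ is fixed. We write $x\preceq y$ if $y-x\in C$, and $[x,y]:=(x+C)\cap(y-C)$. The algebraic dual of $Y$ is $Y^*$. For a nonempty set $Z\subseteq Y$, let $\operatorname{cor}Z$ be its algebraic interior, and put
$$\operatorname{cone}Z:=\{tz\mid t\ge0,\ z\in Z\},\qquad Z^+:=\{f\in Y^*\mid f\ge0\text{ on }Z\}.$$
The vector closure $\operatorname{vcl}Z$ consists of the points $y$ for which there are $y'\in Y$ and positive numbers $t_n\to0$ with $y+t_ny'\in Z$. The cone $C$ is *solid* if $\operatorname{cor}C\neq\emptyset$.

The space $Y^{bd}$ consists of the $f\in Y^*$ that are bounded on every order interval. It contains $C^+$. For $f,g\in Y^*$, the notation $f\preceq g$ means $g-f\in C^+$.

**Definition 2.1** (see [16])**.** A convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}B$ and $0\notin B+V$ for some balanced, absorbent and convex set $V$. We put $B^{st}:=\{g\in Y^*\mid \inf_Bg>0\}$.

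We assume throughout that $C$ has a base $B$. Separating $0$ from $B+V$ gives $g\ne0$ with $\inf_B g\ge\sup_V g>0$. Hence we can fix $g_0\in B^{st}$ with $g_0\ge1$ on $B$.

**Definition 2.2.**

(a) A functional $g\in Y^{bd}$ is an *order unit* if for every $f\in Y^{bd}$ there is $\lambda>0$ with $f\preceq\lambda g$.

(b) $Y^{bd}$ is *regular* if $Y^{bd}=C^+-C^+$.

(c) A seminorm $\|\cdot\|$ on $Y$ is *compatible* if the linear functionals continuous for it are exactly the elements of $Y^{bd}$.

Taking $f=g_0$ shows that every order unit lies in $B^{st}$. For a compatible seminorm, $Y^{bd}$ is a Banach space under the dual norm $\|\cdot\|_*$. In a Banach lattice the norm is compatible and $Y^{bd}$ is regular [1, Chapter 4]. Solid cones are treated in Corollary 4.13.

A function $\theta:Y\to\mathbb R$ is *monotone* if $x\preceq y$ implies $\theta(x)\le\theta(y)$. Let $\mathcal M$ be the set of real-valued monotone sublinear functionals. A sublinear functional belongs to $\mathcal M$ exactly when it is nonpositive on $-C$. The set $\mathcal M$ contains $C^+$ and is closed under sums, finite maxima and nonnegative multiples. For every seminorm $p$, it contains
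$$d_p(z):=\inf_{c\in C}p(z+c).$$
When a compatible seminorm is given, we write $d$ for $d_{\|\cdot\|}$.

The first lemma is a special case of the Mazur–Orlicz theorem [12].

**Lemma 2.3.** *Let $\varphi:Y\to\mathbb R$ be sublinear, let $P$ be a convex cone, and let $f\in Y^*$ satisfy $f\le\varphi$ on $P$. Then there is $k\in Y^*$ with $k\le\varphi$ on $Y$ and $f\le k$ on $P$. If $\varphi\in\mathcal M$, then $k\in C^+$.*

*Proof.* The function $\psi(y):=\inf_{x\in P}(\varphi(y+x)-f(x))$ satisfies $-\varphi(-y)\le\psi(y)\le\varphi(y)$ and is sublinear. Take a linear $k\le\psi$. For $x\in P$ we get $k(-x)\le\psi(-x)\le-f(x)$. If $\varphi\in\mathcal M$, then $k\le\varphi\le0$ on $-C$. □

**Lemma 2.4.** *Let $\varphi:Y\to\mathbb R$ be sublinear and $f\in Y^*$. If $f\le\varphi$ on $Z$, then $f\le\varphi$ on $\operatorname{vcl}(\operatorname{cone}Z)$.*

*Proof.* The inequality holds on $\operatorname{cone}Z$ by homogeneity. If $y+t_ny'\in\operatorname{cone}Z$ with $t_n>0$, then $f(y)+t_nf(y')\le\varphi(y)+t_n\varphi(y')$. Let $t_n\to0$. □

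**Lemma 2.5.** *Let $\|\cdot\|$ be a compatible seminorm. For every $\varphi\in\mathcal M$ there is $\lambda>0$ with $\varphi\le\lambda d$.*

*Proof.* Suppose that $\|y_n\|\le1$ and $\varphi(y_n)\ge n$ for all $n$. Choose linear functionals $k_n\le\varphi$ with $k_n(y_n)=\varphi(y_n)$. Then $k_n\in C^+$ and $-\varphi(-y)\le k_n(y)\le\varphi(y)$ for all $y$.

For $a\in\ell^1$, the series $Ta:=\sum_na_nk_n$ therefore converges pointwise to an element of $C^+-C^+\subseteq Y^{bd}$. Each map $a\mapsto(Ta)(y)$ is continuous, so $T:\ell^1\to Y^{bd}$ has a closed graph and is bounded. This gives $n\le\|k_n\|_*\le\|T\|$ for all $n$, a contradiction.

Thus $\varphi\le\lambda\|\cdot\|$ for some $\lambda>0$. Finally, $\varphi(z)\le\varphi(z+c)\le\lambda\|z+c\|$ for all $c\in C$. □

## 3 ε-Strongly Efficient Points

**Definition 3.1.** We call a nonempty set $Z\subseteq Y$ *strong* if for every $f\in Y^{bd}$ there are balanced, absorbent and convex sets $U,V$ such that $f$ is bounded on
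$$\operatorname{vcl}(\operatorname{cone}Z)\cap\bigl(U-\operatorname{cone}(V+B)\bigr).\tag{3.1}$$
Thus $\bar y\in K$ is an *ε-strongly efficient point* of $K$ in the sense of [16, Definition 3.1] exactly when $K+\epsilon-\bar y$ is strong.

**Proposition 3.2.** *For a nonempty set $Z\subseteq Y$, the following are equivalent.*

(a) *$Z$ is strong.*

(b) *For every $f\in Y^{bd}$ there is a seminorm $p$ with $|f|\le d_p$ on $Z$.*

(c) *For every $f\in Y^{bd}$ there is $\varphi\in\mathcal M$ with $f\le\varphi$ on $Z$.*

*Proof.* (a)⇒(b). Let $|f|\le m$ on (3.1), where $m>0$, and let $q$ be the Minkowski functional of $U$. If $z\in Z$ and $t>d_q(z)$, then $z/t\in U-C\subseteq U-\operatorname{cone}(V+B)$. Hence $|f(z)|\le mt$, and $p:=mq$ has the required property.

(b)⇒(c). This holds because $d_p\in\mathcal M$.

(c)⇒(a). Choose $\varphi_1,\varphi_2,\varphi_3\in\mathcal M$ that majorize $f,-f,-g_0$, respectively, on $Z$. Put
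$$\varphi:=\max\{\varphi_1,\varphi_2\}+\varphi_3+g_0.$$
Then $|f|\le\varphi$ on $Z$, and hence on $\operatorname{vcl}(\operatorname{cone}Z)$ by Lemma 2.4. Also $\varphi(-b)\le-1$ for $b\in B$.

The set $U=V:=\{y\mid\varphi(y)\le1,\ \varphi(-y)\le1\}$ is balanced, absorbent and convex. For $u,v\in U$, $b\in B$ and $t\ge0$,
$$\varphi(u-t(v+b))\le\varphi(u)+t\bigl(\varphi(-v)+\varphi(-b)\bigr)\le1.$$
So $|f|\le1$ on (3.1). □

**Remark 3.3.** By (c), ε-strong efficiency does not depend on the base. Nonempty subsets and finite unions of strong sets are strong. If $Z$ is strong, so is $\operatorname{vcl}(\operatorname{cone}Z)$.

If every $f\in Y^{bd}$ is bounded on $Z$ and $\inf_Zg_0>0$, then $Z$ is strong, since a multiple of $g_0$ serves as $\varphi$. As $\{0\}$ is also strong, $\{\epsilon\}$ is always strong.

If $P$ is a cone and $\epsilon+P$ is strong, then $P$ is strong. Indeed, the identity $y+t\epsilon=t(\epsilon+y/t)$ gives $P\subseteq\operatorname{vcl}(\operatorname{cone}(\epsilon+P))$.

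The following dual description is of the type found in [2] and [16, Theorems 3.10 and 3.12].

**Corollary 3.4.** *A convex cone $P$ is strong if and only if $Y^{bd}\subseteq P^+-C^+$. In particular, $C$ is strong if and only if $Y^{bd}$ is regular.*

*Proof.* By Proposition 3.2 and Lemma 2.3, $P$ is strong exactly when each $f\in Y^{bd}$ admits $k\in C^+$ with $-f\le k$ on $P$. This inequality says that $f+k\in P^+$. □

For a compatible seminorm, the quantifiers in Definition 3.1 can be interchanged. The resulting inequality is that of super efficiency [2, 15].

**Proposition 3.5.** *Let $\|\cdot\|$ be a compatible seminorm. A nonempty set $Z$ is strong if and only if there is $m>0$ such that $\|z\|\le m\,d(z)$ for all $z\in Z$.*

*Proof.* The inequality gives $f\le m\|f\|_*d$ on $Z$ for every $f\in Y^{bd}$, so it is sufficient.

Conversely, let $Z$ be strong. By Proposition 3.2 and Lemma 2.5, every $f\in Y^{bd}$ is bounded on $\{z\in\operatorname{cone}Z\mid d(z)\le1\}$. The uniform boundedness principle on the Banach space $Y^{bd}$ gives $m>0$ with $\|z\|\le m$ on this set. Apply this to $z/t$, where $z\in Z$ and $t>d(z)$. □

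## 4 Scalarization

Let $A\subseteq X$ be nonempty and let $F:A\rightrightarrows Y$. We study the problem
$$\text{(VP)}\qquad \operatorname{Min}F(x)\quad\text{subject to}\quad x\in A.$$
A *pair* is an element $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$. We associate with it the set
$$Z:=F(A)+\epsilon-\bar y.$$
This set contains $\epsilon$. Every set $Z\ni\epsilon$ arises in this way: take $F$ constantly equal to $Z-\epsilon$, and $\bar y=0$. The phrase "every problem" refers to all choices of $A$ and $F$, with $Y,C,B,\epsilon$ fixed.

**Definition 4.1.** A pair is *ε-strongly efficient* if $Z$ is strong. It is *ε-optimal for* a function $\theta:Y\to\mathbb R$ if
$$\theta(y+\epsilon-\bar y)\ge0\qquad\text{for all }y\in F(A).\tag{4.1}$$
It is *nearly subconvexlike* (cf. [14]) if $\operatorname{vcl}(\operatorname{cone}(Z+C))$ is convex.

For linear $\theta$, (4.1) is the ε-optimality of [13, 16]. For $\epsilon=0$ and $\theta(0)=0$, it says that $\bar y$ minimizes $\theta(\cdot-\bar y)$ on $F(A)$. Near subconvexlikeness holds when $F(A)$ is convex. It is the form in which generalized $C$-subconvexlikeness enters the proofs of [16]; see [16, Remark 4.2].

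**Lemma 4.2.** *Let a nearly subconvexlike pair be ε-optimal for $\theta=f+\varphi$, where $f\in B^{st}$ and $\varphi\in\mathcal M$. Then it is ε-optimal for some $g\in B^{st}$ with $f\preceq g$ and $g\le\theta$ on $Y$.*

*Proof.* Since $\theta\in\mathcal M$, it is nonnegative on $Z+C$. By Lemma 2.4, it is nonnegative on the convex cone $P:=\operatorname{vcl}(\operatorname{cone}(Z+C))$. Lemma 2.3 gives a linear $g\le\theta$ with $g\ge0$ on $P\supseteq Z$. For $c\in C$ we have $g(-c)\le\theta(-c)\le-f(c)$. Hence $f\preceq g$, and so $g\in B^{st}$. □

**Theorem 4.3.** (a) *A pair is ε-strongly efficient if and only if, for every $f\in Y^{bd}$, there is a seminorm $p$ such that the pair is ε-optimal for the sublinear function*
$$z\longmapsto f(z)+\inf_{c\in C}p(z+c).\tag{4.2}$$

(b) *If $Y^{bd}$ is regular, it suffices in (a) to consider $f\in B^{st}$. For these $f$ the functions (4.2) are monotone.*

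(c) *If a nearly subconvexlike pair is ε-strongly efficient, then for every $f\in B^{st}$ it is ε-optimal for some $g\in B^{st}$ with $f\preceq g$. The converse holds if $Y^{bd}$ is regular.*

*Proof.* (a) The pair is ε-optimal for (4.2) exactly when $-f\le d_p$ on $Z$. Necessity follows from Proposition 3.2(b), and sufficiency from Proposition 3.2(c).

(b) Let $h\in Y^{bd}$. By regularity there is $k\in C^+$ with $-h\preceq k$. Put $f:=k+g_0\in B^{st}$. If $f+d_p\ge0$ on $Z$, then $h\le(h+f)+d_p$ on $Z$, and the right-hand side belongs to $\mathcal M$.

(c) Necessity follows from (a) and Lemma 4.2. For the converse, take $h$ and $f$ as in (b). If $f\preceq g$ and $g\ge0$ on $Z$, then $h\le h+g$ on $Z$ and $h+g\in C^+$. □

Part (c) contains [16, Theorem 4.5]. Theorem 4.3 uses a whole family of scalar problems, and we now determine how far this family can be reduced.

**Definition 4.4.** A family $\Theta$ of functions $Y\to\mathbb R$ is a *certificate* for a pair if

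* the pair is ε-optimal for every $\theta\in\Theta$, and
* in every problem, each pair that is ε-optimal for every $\theta\in\Theta$ is ε-strongly efficient.

Put $S(\Theta):=\{z\in Y\mid\theta(z)\ge0\text{ for all }\theta\in\Theta\}$. Since every set containing $\epsilon$ comes from a problem, $\Theta$ is a certificate exactly when $Z\subseteq S(\Theta)$ and $S(\Theta)$ is strong. The family may depend on the given pair. In this language, the main result of [16] provides, under its hypotheses, a certificate consisting of one element of $B^{st}$.

**Theorem 4.5.** (a) *Let $g$ be an order unit of $Y^{bd}$. A pair is ε-strongly efficient if and only if it is ε-optimal for $g+d_p$ for some seminorm $p$. This function alone is then a certificate. A nearly subconvexlike pair is ε-strongly efficient if and only if it is ε-optimal for some order unit.*

(b) *If $Y^{bd}$ has no order unit, then no pair of any problem has a certificate consisting of one convex function, or of finitely many monotone convex functions.*

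(c) *Let $g\in B^{st}$. Then ε-optimality for $g$ implies ε-strong efficiency in every problem if and only if $g$ is an order unit. The same is true if only problems with convex $F(A)$ are considered.*

*Proof.* (a) Necessity in the first equivalence follows from Theorem 4.3(a). Now let $p$ be any seminorm and let $f\in Y^{bd}$. Choose $\lambda>0$ with $f+\lambda g\in C^+$. On the set $\{g+d_p\ge0\}$ we have
$$f\le(f+\lambda g)+\lambda d_p,$$
and the right-hand side belongs to $\mathcal M$. So this set is strong, which proves the first two assertions.

The case $p=0$ shows that ε-optimality for an order unit implies ε-strong efficiency. Conversely, for a nearly subconvexlike pair, Lemma 4.2 replaces $g+d_p$ by some $g'\in B^{st}$ with $g\preceq g'$. This $g'$ is an order unit.

(b) Suppose that $\Theta=\{\theta_1,\dots,\theta_n\}$ is a certificate of one of the two kinds. By the Hahn–Banach theorem, each real-valued convex function $\theta_i$ has a subgradient $h_i\in Y^*$ at $\epsilon$. Since $\theta_i(\epsilon)\ge0$,
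$$\theta_i(\epsilon+y)\ge\theta_i(\epsilon)+h_i(y)\ge h_i(y)\qquad(y\in Y).\tag{4.3}$$
Put $P:=\{y\mid h_i(y)\ge0,\ i=1,\dots,n\}$. Then $\epsilon+P\subseteq S(\Theta)$, so $P$ is strong by Remark 3.3. By Farkas' lemma, $P^+$ consists of the nonnegative combinations of the $h_i$. Corollary 3.4 therefore shows that every $f\in Y^{bd}$ satisfies
$$f\preceq\lambda_1h_1+\dots+\lambda_nh_n\quad\text{for some }\lambda_i\ge0.\tag{4.4}$$

If the $\theta_i$ are monotone, the first inequality of (4.3) with $y\in-C$ gives $h_i\in C^+$. If $n=1$, then (4.4) with $f=g_0$ forces $\lambda_1>0$ and $h_1\in C^+$. In both cases (4.4) makes $h_1+\dots+h_n$ an order unit, a contradiction.

(c) Sufficiency was proved in (a). For necessity, take the problem with $Z=\{g\ge0\}$, a convex cone containing $\epsilon$. This set must be strong. Since $Z^+=\{\lambda g\mid\lambda\ge0\}$, Corollary 3.4 shows that $g$ is an order unit. □

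Thus the exact condition for the conclusion of [16, Theorem 4.7] is that every element of $B^{st}$ be an order unit. An order-bounded base implies this, because every $f\in Y^{bd}$ is then bounded on $B$. The next example shows that the converse fails.

**Example 4.6.** Let $Y=\ell^1$ with its usual cone. Then $Y^{bd}=\ell^\infty$, whose order units are the sequences with positive infimum. No base is order-bounded, since the multiples of a single element of $\ell^1$ cannot dominate all of $C$.

For $B=\{y\in C\mid\sum y_n=1\}$, the set $B^{st}$ consists of order units, so the linear characterization of [16] holds. For $B=\{y\in C\mid\sum2^{-n}y_n=1\}$ it fails, since $(2^{-n})\in B^{st}$. Theorem 4.5(a) applies to both bases.

**Definition 4.7.** Let $\|\cdot\|$ be a compatible seminorm. A set $H\subseteq Y^{bd}$ *norms* $C$ if it is bounded for $\|\cdot\|_*$ and
$$\sup_{h\in H}h(c)\ge\|c\|\qquad\text{for all }c\in C.$$
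The least cardinality of such a set is denoted by $\nu(C)$.

The dual unit ball norms $C$, so $\nu(C)$ is well defined. Any two compatible seminorms are equivalent, by the uniform boundedness principle. Hence $\nu(C)$ depends only on the ordered space.

**Theorem 4.8.** *Suppose that $Y$ has a compatible seminorm.*

(a) *Let $H$ norm $C$. A pair is ε-strongly efficient if and only if there is $m>0$ such that the pair is ε-optimal for all the functions $h+md$, $h\in H$. In particular, every ε-strongly efficient pair has a certificate of at most $\nu(C)$ sublinear functions.*

(b) *If $Y^{bd}$ is regular, these at most $\nu(C)$ functions can be chosen monotone. If in addition the pair is nearly subconvexlike, it has a certificate of at most $\nu(C)$ elements of $B^{st}$.*

(c) *There is a problem with convex $F(A)$ and an ε-strongly efficient pair for which every certificate consisting of quasiconvex functions has at least $\nu(C)$ members.*

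*Proof.* (a) Put $R:=\sup_{h\in H}\|h\|_*$. If $Z$ is strong, Proposition 3.5 gives $m'>0$ with $|h|\le Rm'd$ on $Z$ for all $h\in H$. This proves necessity.

Conversely, suppose that $h(z)+md(z)\ge0$ for all $h\in H$. For $c\in C$ and $h\in H$,
$$h(c)=h(z+c)-h(z)\le R\|z+c\|+md(z).$$
Taking the supremum over $h$, we obtain
$$\|z\|\le\|z+c\|+\|c\|\le(R+1)\|z+c\|+md(z).$$
The infimum over $c$ gives $\|z\|\le(R+1+m)d(z)$. So $S(\{h+md\mid h\in H\})$ is strong by Proposition 3.5.

(b) Take $H$ of cardinality $\nu(C)$. By Corollary 3.4 and Proposition 3.5, there is $m_0>0$ with
$$\|c\|\le m_0d(c)\qquad(c\in C).\tag{4.5}$$
For each $h\in H$, Lemma 2.3 gives $k_h\in C^+$ with $h\preceq k_h$ and $k_h\le Rm_0d$. In particular $\|k_h\|_*\le Rm_0$. Hence $\{k_h+g_0\mid h\in H\}$ norms $C$, and we may assume that $H\subseteq B^{st}$. The functions $h+md$ are then monotone.

For a nearly subconvexlike pair, Lemma 4.2 gives $g_h\in B^{st}$ with $g_h\ge0$ on $Z$ and $g_h\le h+md$. The set $S(\{g_h\mid h\in H\})$ is contained in the strong set $S(\{h+md\mid h\in H\})$. So the $g_h$ form a certificate.

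(c) Fix $b\in B$. Choose $\beta>0$ with $\beta\|b\|<g_0(b)$ and $\beta\|\epsilon\|\le g_0(\epsilon)$, and put
$$Z:=\{z\in Y\mid\beta\|z\|\le g_0(z)\}.$$
This convex cone contains $\epsilon$, so it comes from a problem with convex $F(A)$. It is strong, because $f\le\beta^{-1}\|f\|_*g_0$ on $Z$ for every $f\in Y^{bd}$. It also contains an open ball with center $b$ and some radius $r>0$.

Let $\Theta$ be a certificate of quasiconvex functions. By Proposition 3.5, there is $m>0$ with $\|z\|\le md(z)$ on $S(\Theta)$. Choose $t>0$ with $(m+1)t\|b\|<1$.

For $\theta\in\Theta$, the set $G_\theta:=\{\theta<0\}$ is convex and disjoint from $Z$. It is therefore disjoint from the ball $\{y\mid\|y-tb\|<tr\}$. Whenever $G_\theta\ne\emptyset$, separate it from this ball by a nonzero linear functional $h_\theta$. This functional is bounded on one side on the ball, so it is continuous. After normalization,
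$$\|h_\theta\|_*=1,\qquad h_\theta(z)\le h_\theta(tb)-tr\quad(z\in G_\theta).\tag{4.6}$$

Now let $c\in C$ with $\|c\|=1$, and put $z:=tb-c$. Then
$$\|z\|\ge1-t\|b\|>mt\|b\|\ge md(z).$$
So $z\notin S(\Theta)$, which means that $z\in G_\theta$ for some $\theta\in\Theta$. By (4.6), $h_\theta(c)\ge tr$. Thus the bounded set $\{h_\theta/(tr)\mid G_\theta\neq\emptyset\}$ norms $C$, and $|\Theta|\ge\nu(C)$. □

**Remark 4.9.** Suppose that $Y$ has a compatible seminorm and $Y^{bd}$ is regular. If $\nu(C)$ is finite, the sum of a finite norming subset of $B^{st}$ norms $C$ and is an order unit. Hence $\nu(C)$ is $1$ or infinite. If $Y$ is separable, then $\nu(C)\le\aleph_0$.

The duals of $C[0,1]$ and of $\ell^p$, $1<p<\infty$, have no order unit, so $\nu(C)=\aleph_0$ in these spaces. The next example shows that every infinite value occurs, even for solid cones.

**Example 4.10.** Let $\kappa$ be an infinite cardinal and let $\mu$ be the product of the uniform measures on $\{0,1\}^\kappa$. Put
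$$Y:=\mathbb R\times L^2(\mu),\qquad C:=\{(t,u)\mid\|u^-\|_2\le t\},$$
where $u^+$ and $u^-$ are the positive and negative parts of $u$. On the convex cone $C$, the functional $g(t,u):=2t+\int u\,d\mu$ is at least $t+\int u^+d\mu$. It is thus positive on $C\setminus\{0\}$, so $C$ is pointed and $C\cap\{g=1\}$ is a base.

For the product norm, $e:=(1,0)$ is an interior point of $C$. The interval
$$[-e,e]=\{(t,u)\mid\|u^+\|_2\le1-t,\ \|u^-\|_2\le1+t\}$$
is a bounded neighborhood of $0$ and absorbs all order intervals. Hence the product norm is compatible. Since $Y$ has density $\kappa$, we have $\nu(C)\le\kappa$.

Let $H\subseteq Y^{bd}=\mathbb R\times L^2(\mu)$ be bounded, with $|H|<\kappa$. For distinct coordinates $i_1,i_2,\dots$, let $E_n$ be the event that the coordinates $i_1,\dots,i_n$ all equal $1$. Then $c_n:=(0,2^{n/2}\mathbf 1_{E_n})$ is a unit vector in $C$.

If $\kappa=\aleph_0$, then $H$ is finite, and $\sup_{h\in H}|h(c_n)|\to0$ because $c_n\to0$ weakly. If $\kappa>\aleph_0$, recall that each $L^2$ function depends on countably many coordinates. We can therefore choose $i_1,i_2,\dots$ outside all coordinates used by $H$. For $h=(s,w)\in H$, independence gives $|h(c_n)|\le2^{-n/2}\|w\|_2$. In neither case does $H$ norm $C$. Hence $\nu(C)=\kappa$.

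Nonconvex functions are not subject to the lower bound of Theorem 4.8(c). We now determine when a sequence of them, fixed independently of the problem, is enough. Say that a sequence $(\theta_n)$ of functions $Y\to\mathbb R$ is *complete* if, in every problem, a pair is ε-strongly efficient exactly when it is ε-optimal for at least one $\theta_n$.

**Theorem 4.11.** *The following are equivalent.*

(i) *There is a complete sequence of monotone functions.*

(ii) *$Y^{bd}$ is regular and there is a complete sequence of functions.*

(iii) *$Y^{bd}$ is regular and $Y$ has a compatible seminorm.*

*In this case the monotone functions $\theta_n(z):=d(z)-\frac1nd(-z)$ form a complete sequence.*

In normed spaces, the cones defined by these $\theta_n$ appear in Ha's description of Hartley proper efficiency [10]; see also [5, Theorem 3.5]. The main point here is the implication (ii)⇒(iii).

*Proof.* (iii)⇒(i). The stated functions are monotone because $d$ is. If $Z$ is strong, then $d(-z)\le\|z\|\le nd(z)$ on $Z$ for some $n$, by Proposition 3.5.

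For the converse, (4.5) gives, for all $z\in Y$ and $c\in C$,
$$\|z\|\le\|c-z\|+m_0d(c)\le(1+m_0)\|c-z\|+m_0d(z).$$
Hence $\|z\|\le(1+m_0)d(-z)+m_0d(z)$. If $\theta_n\ge0$ on $Z$, then $\|z\|\le(n+nm_0+m_0)d(z)$ on $Z$, so $Z$ is strong.

(i)⇒(ii). Since $\{\epsilon\}$ is strong, $\theta_n(\epsilon)\ge0$ for some $n$. By monotonicity, $\theta_n\ge0$ on $\epsilon+C$, so this set is strong. Remark 3.3 and Corollary 3.4 give regularity.

(ii)⇒(iii). List the sets $\{\theta_j\ge0\}$ that contain $\epsilon$ as $Z_1,Z_2,\dots$, with repetitions if necessary. Each is strong. Adjoining $\epsilon$ to a strong set leaves it strong, so every strong set lies in some $Z_n$. Consequently,
$$\text{if }z_n\notin Z_n\text{ for all }n,\text{ then }\{z_n\mid n\in\mathbb N\}\text{ is not strong.}\tag{4.7}$$

Fix $b\in B$. Choose $\varphi_n\in\mathcal M$ with $-g_0\le\varphi_n$ on $Z_n$, and define an increasing sequence of seminorms by
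$$p_n(y):=2|g_0(y)|+\max_{j\le n}\max\{\varphi_j(y),\varphi_j(-y)\}.$$
Since $(\varphi_n+g_0)(u-b)\le p_n(u)-1$,
$$p_n(u)<1\quad\Longrightarrow\quad u-b\notin Z_n.\tag{4.8}$$

Let $L$ be an algebraic complement of $C-C$ in $Y$, and put $P:=C+L$. Every $f\in Y^{bd}$ admits $k_f\in C^+$ with $f\le k_f$ on $P$. Indeed, regularity gives $k\in C^+$ with $f\preceq k$, and we let $k_f$ agree with $k$ on $C-C$ and with $f$ on $L$.

*Step 1. For every $f\in Y^{bd}$ there are $n$ and $\lambda>0$ with $|f|\le\lambda p_n$ on $P$.*

Using $k_f$ and $k_{-f}$, it suffices to show that each $k\in C^+$ is bounded above on $P\cap\{p_n<1\}$ for some $n$. If this fails for $k$, choose $u_n\in P$ with $p_n(u_n)<1$ and $k(u_n-b)\ge1$. For any $f\in Y^{bd}$, put $a_f:=k_f(b)-f(b)\ge0$. Then
$$f(u_n-b)\le k_f(u_n-b)+a_f\le(k_f+a_fk)(u_n-b).$$
By Proposition 3.2, the set $\{u_n-b\mid n\in\mathbb N\}$ is strong. This contradicts (4.7) and (4.8).

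*Step 2. $L$ is finite-dimensional.*

Otherwise take linearly independent $l_1,l_2,\ldots\in L$. There is $f\in Y^*$ that vanishes on $C-C$ and satisfies $f(l_n)>np_n(l_n)$ for all $n$. Then $f\in C^+\subseteq Y^{bd}$. Since the $p_n$ increase, this contradicts Step 1.

*Step 3. For some $N$, every $f\in Y^{bd}$ is bounded on $W:=C\cap\{p_N<1\}$.*

Otherwise, for each $n$, some $f_n\in Y^{bd}$ is unbounded above on $C\cap\{p_n<1\}$. Take $\psi_n\in\mathcal M$ with $-f_n\le\psi_n$ on $Z_n$. Choose $v_n\in C$ with $p_n(v_n)<1$ and $f_n(v_n)>f_n(b)+\psi_n(b)$. Then
$$-f_n(b-v_n)>\psi_n(b)\ge\psi_n(b-v_n),$$
so $b-v_n\notin Z_n$.

On the other hand, $p_j(v_n)<1$ for $n\ge j$. By Step 1, every $f\in Y^{bd}$ is therefore bounded on $\{b-v_n\mid n\in\mathbb N\}$. Also $g_0(b-v_n)>1/2$. This set is strong by Remark 3.3, which contradicts (4.7).

*Step 4. Construction of the seminorm.*

Let $Q_L$ be the unit ball of a norm on $L$, and put $Q:=W-W+Q_L$. This set is convex and balanced. Since $p_N(y)\le p_N(c)$ for $y\in[0,c]$, the set $Q$ absorbs $[0,c]$ for every $c\in C$. It therefore absorbs every point of $Y=C-C+L$ and every order interval $[x,y]=x+[0,y-x]$.

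So a linear functional bounded on $Q$ belongs to $Y^{bd}$. Conversely, every element of $Y^{bd}$ is bounded on $Q$, by Steps 2 and 3. The Minkowski functional of $Q$ is thus a compatible seminorm. □

**Example 4.12.** Let $Y$ be the space of finitely supported sequences, with its usual cone and $B=\{y\in C\mid\sum y_n=1\}$. Then $Y^{bd}=Y^*$ is regular. No seminorm is compatible, since the functional with values $n\|e_n\|+1$ on the unit vectors $e_n$ is discontinuous. Hence no sequence of functions is complete. There is no order unit in $Y^{bd}$ either, so no single convex function is a certificate. Theorem 4.3 still characterizes all ε-strongly efficient pairs.

For a solid cone we obtain a formula in terms of the Gerstewitz functional [6, 9], which is the tool suggested in [16].

**Corollary 4.13.** *Let $e\in\operatorname{cor}C$ and $\xi(z):=\inf\{t\in\mathbb R\mid te-z\in C\}$. Then $\|z\|:=\max\{\xi(z),\xi(-z)\}$ is a compatible seminorm and $Y^{bd}$ is regular. A pair is ε-strongly efficient if and only if there is $\alpha\in(0,1]$ such that*
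$$\xi(y+\epsilon-\bar y)\ge\alpha\,\xi(\bar y-\epsilon-y)\qquad\text{for all }y\in F(A).\tag{4.9}$$

*Proof.* The set defining $\xi(z)$ is nonempty because $e\in\operatorname{cor}C$, and it is bounded below by $g_0(z)/g_0(e)$. Since $C$ is a convex cone, $\xi\in\mathcal M$. Thus $\|\cdot\|$ is a seminorm that is bounded on order intervals. Its open unit ball lies in $[-e,e]$, so it is compatible. On $C$ we have $\|\cdot\|=\xi$, and hence $f\le\|f\|_*\xi$ for every $f\in Y^{bd}$. Therefore $C$ is strong and $Y^{bd}$ is regular.

Taking $c=te-z$ with $t>\max\{\xi(z),0\}$ shows that $d\le\max\{\xi,0\}$. If $Z$ is strong, Proposition 3.5 gives $m\ge1$ with $\|z\|\le m\max\{\xi(z),0\}$ on $Z$. As $|\xi(z)|\le\|z\|$, this excludes $\xi(z)<0$. It then gives $\xi(-z)\le m\xi(z)$, which is (4.9) with $\alpha=1/m$.

Conversely, (4.9) gives $\xi(z)\ge\alpha\xi(-z)\ge-\alpha\xi(z)$ on $Z$. Hence $\xi(z)\ge0$ and $\|z\|\le\xi(z)/\alpha$ on $Z$. So $f\le\alpha^{-1}\|f\|_*\xi$ on $Z$ for all $f\in Y^{bd}$, and $Z$ is strong. □

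**Example 4.14.** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $\epsilon=e=(1,1)$, so that $\xi(z)=\max\{z_1,z_2\}$. Let $F(A)=\{(0,0),(-3,0),(0,-3)\}$ and $\bar y=(0,0)$. Then
$$Z=\{(1,1),(-2,1),(1,-2)\}.$$
Condition (4.9) holds with $\alpha=1/2$, so the pair is ε-strongly efficient. The three points of $Z$ span $\mathbb R^2$ and add up to $0$. Hence the pair is not ε-optimal for any nonzero linear functional.

## 5 Conclusions

For every ordering cone with a base, ε-strong efficiency is characterized by a family of sublinear scalar problems, with no convexity of the problem and no boundedness of the base. One convex problem suffices exactly when $Y^{bd}$ has an order unit. A complete sequence of monotone functions exists exactly when $Y^{bd}$ is regular and $Y$ has a compatible seminorm. Whenever such a seminorm exists, the worst-case size of a convex or quasiconvex certificate is $\nu(C)$. We have not determined this size for spaces that have neither a compatible seminorm nor an order unit in $Y^{bd}$.
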